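\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\tube}{{\mathcal T}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bproof}{\noindent{\bf Proof }}
\newcommand{\eproof}{{\hfill $\blacksquare$}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Convergence rates of Generative Adversarial Networks:
a logarithmic barrier for the dual metric flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Turinici showed that alternating GAN training in metric spaces has subsequential
limits, the dual flows, when the learning rate $\tau$ vanishes. We ask how fast
these limits are approached in the simplest game: a Dirac generator against a
linear discriminator, with a random initial point. Put $L=\log(1/\tau)$. For any
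two norms on $\R^n$ the limit is almost surely unique, and the mean error on a
bounded time interval is $O(\log L/L)$. Our main result is that no power of
$\tau$ can replace this bound. In $\R^3$, with one Euclidean and one $\ell^1$
player, the mean error is at least $cL^{-7}$ for every small $\tau$. For short
times, this is the exact order of the mean error over an open set of initial
points. The reason is that the limit dynamics is chaotic on arbitrarily short
time scales, while training produces, outside a small exceptional set, only
polynomially many distinguishable trajectories.
\end{abstract}

\section{Introduction}

The training of a GAN is often studied through a continuous time model. For
players that move in metric spaces, Turinici~\cite{turinici} defined such a
model, the \emph{dual flow}. He proved that the training curves are relatively
compact and that their limit points, as the learning rate $\tau$ tends to $0$,
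are dual flows. His theorem gives neither uniqueness of the limit nor a rate.
For Lipschitz vector fields on a Hilbert space the error is $O(\tau)$. One may
therefore hope for some power of $\tau$ in other geometries, at least in finite
dimension, for a bilinear loss, and on average over the initial point.

We show that this hope fails for one explicit game in $\R^3\times\R^3$
(Theorem~\ref{thm:lower}). We also show what can be achieved: for all norms,
the whole family converges from almost every initial point, at a logarithmic
mean rate (Theorem~\ref{thm:upper}).

\subsection{Motivation: a Dirac GAN with the sup norm}

In the motivating example of~\cite{turinici} the target is a Dirac mass, which
we place at $0$. The generator is $\delta_x$, the discriminator is
$\langle y,\cdot\rangle$, and the loss is $\langle x,y\rangle$. With Euclidean
distances the limit dynamics is a rotation.

Let us now compare data points of $\R^3$ in the sup norm, as in a Banach
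Wasserstein GAN~\cite{adler}. The Lipschitz distance between discriminators
becomes the $\ell^1$ distance. If the generator uses ordinary gradient descent,
the training reads
\begin{equation}\label{eq:example}
y_{k+1}=y_k+\tau x_k^i\,\mathbf e_i,\quad i\in\arg\max_j|x_k^j|,
\qquad x_{k+1}=x_k-\tau y_{k+1},
\end{equation}
where superscripts denote coordinates. In the limit, $x^1,x^2,x^3$ are three
points on a line. The one farthest from the origin is pulled back by a spring,
and the other two move uniformly.

Suppose that the points are within $r^2$ of each other, with relative speeds of
order $r$. The lead then changes about $1/r$ times per unit time, and it does so
chaotically. This gives $e^{c/r}$ distinguishable trajectories. We will see that
\eqref{eq:example} has essentially at most $C\tau^{-12}$ of them, so it misses
most of the true ones when $r$ is a small multiple of $1/\log(1/\tau)$. The
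initial points concerned have volume $r^6$ and the error is of order $r$. This
is the origin of the exponent $7$.

\subsection{Mathematical setting}

Let $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal Y}$ be norms on $\R^n$.
For the loss $\langle x,y\rangle$, with the discriminator moving first, the
scheme of~\cite{turinici} is
\begin{equation}\label{eq:scheme}
\begin{aligned}
y_{k+1}&\in\arg\min_y\ \frac{\|y-y_k\|_{\mathcal Y}^2}{2\tau}-\langle x_k,y\rangle,\\
x_{k+1}&\in\arg\min_x\ \frac{\|x-x_k\|_{\mathcal X}^2}{2\tau}+\langle x,y_{k+1}\rangle .
\end{aligned}
\end{equation}
A \emph{discrete solution} $z^\tau_t=(x^\tau_t,y^\tau_t)$ is the piecewise
affine curve that equals $(x_k,y_k)$ at $t=k\tau$. We write $|x|$ for the
Euclidean norm, $|z|=\max(|x|,|y|)$, and $|S|$ for the volume of a set. Given a
horizon $T>0$, the error from the initial point $z$ is
\[
e_\tau(z)=\sup\ \max_{0\le t\le T}|z^\tau_t-z_t|.
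\]
The supremum runs over all discrete solutions $z^\tau_t$ and all dual flows
$z_t$ starting at $z$. Both will turn out to be unique for almost every $z$.
The symbols $\P$ and $\E$ refer to $z$ uniform in $B=\{|z|\le2\}$; by
homogeneity the radius only affects constants. Throughout, $L=\log(1/\tau)$,
and $c,C$ are positive constants, independent of $\tau$, that may change from
line to line.

\section{Theoretical results}

\subsection{Motivation and literature review}

Isobe and Shimoyama~\cite{isobe} obtain the order $1/2$ for a simultaneous
implicit scheme in metric spaces, under a convexity assumption of Hilbertian
type on the squared distances. For general norms the dual flow is driven by a
divergence free vector field that is only of bounded variation (BV).

Such a field has a unique regular Lagrangian flow by Ambrosio's
theorem~\cite{ambrosio}. Uniqueness of the trajectory from almost every point
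is a stronger property. It holds for $W^{1,p}$ fields when $p$ exceeds the
dimension~\cite{caravenna}, and it can fail for autonomous Hamiltonian Sobolev
fields~\cite{giri}.

The closest quantitative result is due to Ciampa, Cortopassi, Crippa,
D'Ambrosio and Spirito~\cite{ciampa}. Building on~\cite{cdl}, they bound the
mean error of a regularized $\theta$-method by $C/L$ for $W^{1,p}$ fields with
$p>1$. They support the optimality of this rate by simulations, and note that
their argument gives no explicit rate for $p=1$. The underlying regularity
estimates are known to be sharp~\cite{acm}, and general BV fields can even mix
superexponentially~\cite{bourabee}. Theorem~\ref{thm:upper} recovers the rate
of~\cite{ciampa}, up to a factor $\log L$, for the BV fields considered here.
We know of no earlier proof that the mean error of a time discretization is
logarithmic, at all small steps, for a fixed autonomous field of this kind.

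We borrow several ideas. To leading order, the fast motion in
\eqref{eq:example} is the billiard with gravity of Lehtihet and
Miller~\cite{lehtihet}, in a wedge of angle $2\pi/3$. Its hyperbolicity was
proved by Wojtkowski~\cite{wojtkowski} with invariant cones, and
Lemma~\ref{lem:itinerary} is a perturbed, finite difference form of that
method. The passage from itineraries to nearby trajectories is modelled on a
counting argument of Katok~\cite{katok}. Step~2 in the proof of
Theorem~\ref{thm:upper} is related to Yang's maximal functions along
flows~\cite{yang}. Volume preservation by alternating updates is used
in~\cite{bailey}, and irregular Hamiltonian flows arising from zero-sum games
are studied in~\cite{ostrovski}.

\subsection{Basic reminders}

Put $F=\frac12\|\cdot\|_{\mathcal Y^*}^2$ and $G=\frac12\|\cdot\|_{\mathcal X^*}^2$,
where the star denotes the dual norm. The scheme \eqref{eq:scheme} says that
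$y_{k+1}-y_k\in\tau\partial F(x_k)$ and $x_{k+1}-x_k\in-\tau\partial G(y_{k+1})$.
The energy dissipation inequality that defines dual flows
in~\cite[Definition~2]{turinici} becomes
\[
\int_0^s\Big[\langle\dot x,y\rangle+\tfrac12\|\dot x\|_{\mathcal X}^2+G(y)\Big]
+\Big[-\langle x,\dot y\rangle+\tfrac12\|\dot y\|_{\mathcal Y}^2+F(x)\Big]dt\le0 .
\]
Both brackets are nonnegative by Young's inequality. The dual flows are
therefore the absolutely continuous solutions of
\begin{equation}\label{eq:flow}
\dot y\in\partial F(x),\qquad \dot x\in-\partial G(y).
\end{equation}

The maps $\partial F,\partial G$ have linear growth, closed graphs and convex
values. Hence, for $\tau\le1$, discrete solutions and flows starting in $B$ stay
in a ball $|z|<R$ up to time $T+1$ and are uniformly Lipschitz. Limits of flows,
and of discrete solutions with $\tau\to0$, solve \eqref{eq:flow}
(see~\cite{aubin}). This is the conclusion of~\cite[Theorem~1]{turinici} in our
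setting. The same compactness shows that $e_\tau$ is upper semicontinuous.

Fix Borel selections $f\in\partial F$ and $g\in\partial G$. The half steps
$y\mapsto y+\tau f(x)$ and $x\mapsto x-\tau g(y)$ are shears, so they are volume
preserving bijections of $\R^{2n}$. Since $F$ and $G$ are differentiable almost
everywhere, for each $\tau$ the discrete solution is unique for almost every $z$.

For a convex function $F$ let $\osc_F(x,r)$ be the diameter of
$\partial F(\bar B(x,r))$. We will use
\begin{equation}\label{eq:osc}
\osc_F(x,r)\le C r^{1-n}\,\Delta F\big(B(x,4r)\big),
\end{equation}
where $\Delta F$ is a nonnegative measure. To see this, subtract an affine
function so that $F$ and $\nabla F$ have mean zero on $B(x,4r)$. The Lipschitz
constant of a convex function on $B(x,2r)$ is at most $C/r$ times the mean of
$|F|$ on $B(x,4r)$~\cite[Section~6.3]{evans}. Now apply Poincar\'e's inequality
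twice and use $|D^2F|\le\Delta F$.

\subsection{Convergence from almost every initial point}

\begin{theorem}\label{thm:upper}
For any two norms on $\R^n$ and any $T>0$ there is $C$ such that, for all small
$\tau$ and all $A>0$,
\[
\P\big(e_\tau>C\tau L^{A}\big)\le\frac CA+\frac CL,
\qquad\quad \E\,e_\tau\le C\,\frac{\log L}{L}.
\]
For almost every $z\in B$ the dual flow $\Phi_t(z)$ is unique, and all discrete
solutions converge to it as $\tau\to0$. Moreover, for every Borel set $S$,
\begin{equation}\label{eq:volume}
|\{z\in B:\Phi_t(z)\in S\}|\le|S|.
\end{equation}
\end{theorem}

\bproof
Replacing $F$ and $G$ by their infimal convolutions with $C_0|\cdot|$, for a
large $C_0$, makes them $C_0$-Lipschitz and does not change them on $B(0,R)$.
Let $\rho\in[C_0\tau,2C_0\tau)$ be a power of $2$, and let
$D=\{\rho,2\rho,4\rho,\dots,1\}$, so that $\#D\le CL$. Let $\nu$ be the
restriction of the measure $dx+\Delta F+\Delta G$ to $B(0,R+4)$. Put
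$a_r(x)=Cr^{-n}\nu(B(x,4r))$, with $C$ large. For each $s\ge\rho$ there is
$r\in D$ such that
\begin{equation}\label{eq:scale}
2\osc_F(x,s)\le s\,a_r(x),\qquad 2\osc_G(x,s)\le s\,a_r(x)
\qquad\text{for all }|x|\le R.
\end{equation}
Indeed, for $s\le1$ use \eqref{eq:osc} with $r\in[s,2s)$, and for $s>1$ take
$r=1$. Tile $\R^n$ by cubes $Q$ of diameter $\rho$. For $r\in D$ and $x\in Q$ we
have $\sup_Qa_r\le Cr^{-n}\nu(B(x,5r))$, whence
\begin{equation}\label{eq:cubes}
\int a_r\le\sum_Q|Q|\sup_Qa_r\le C.
\end{equation}

Let $Z_t(z)=(X_t,Y_t)$ be the curve that performs the half steps one after the
other, each at constant speed in time $\tau/2$. Each $Z_t$ is a volume
preserving bijection of $\R^{2n}$. For $z\in B$ and an interval $I\subset[0,T]$
put
\[
\alpha(I)=\max_{r\in D}\int_Ia_r(X_t)\,dt,\qquad
\beta(I)=\max_{r\in D}\int_Ia_r(Y_t)\,dt,\qquad \gamma=\max(\alpha,\beta).
\]
By \eqref{eq:cubes}, $\E\,\gamma([0,T])\le CL$. Hence the event
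$\Omega=\{\gamma([0,T])\le L^2\}$ has probability at least $1-C/L$.

\smallskip
\emph{Step 1: a comparison inequality.} Let $\varphi,\psi\ge\rho$ be Lipschitz
functions of time such that, almost everywhere,
\begin{equation}\label{eq:gap}
|\dot\psi|\le2\osc_F(X_t,\varphi),\qquad|\dot\varphi|\le2\osc_G(Y_t,\psi).
\end{equation}
One example is $\varphi=\rho+|X_t(z)-X_t(z')|$, $\psi=\rho+|Y_t(z)-Y_t(z')|$,
for any $z'\in\R^{2n}$. Another is $\varphi=\rho+|x_t-x^\tau_t|$,
$\psi=\rho+|y_t-y^\tau_t|$, for any dual flow from $z$. For the latter, note
that during step $k$ the points $x_k,x^\tau_t,X_t$ lie on a segment of length at
most $\rho$, and so do $y_{k+1},y^\tau_t,Y_t$. We claim that if
$\alpha(I)\beta(I)\le\frac12$, then for all $s,t\in I$
\begin{equation}\label{eq:compare}
\max_I\max(\varphi,\psi)\le(1+\gamma(I))^3\max(\varphi(s),\psi(t)).
\end{equation}
Let $\bar\varphi,\bar\psi$ be the maxima on $I$. Applying \eqref{eq:scale} to
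these two radii gives $\bar\varphi\le\varphi(s)+\beta\bar\psi$ and
$\bar\psi\le\psi(t)+\alpha\bar\varphi$. The claim follows, because
$(1-\alpha\beta)^{-1}\le1+2\alpha\beta\le(1+\gamma)^2$.

\smallskip
\emph{Step 2: a weak type estimate.} Let $I=[t_0,t_0+h]$. We claim that
\begin{equation}\label{eq:weak}
\P(\gamma(I)>\lambda)\le Ch/\lambda\qquad\text{for }0<\lambda\le\tfrac12 .
\end{equation}
The measure $\sigma(S)=\int_I(\nu\otimes\nu)(Z_t\circ Z_{t_0}^{-1}(S))\,dt$ on
$\R^{2n}$ has mass at most $Ch$. Suppose that $\gamma(I)>\lambda$ at $z$. Choose
$J=[t_0,t_1]$ with $\gamma(J)=\lambda$, and a scale $r\in D$ at which this value
is attained. If $t\in J$ and $|Z_t(z')-Z_t(z)|<4r$, then
$|Z_{t_0}(z')-Z_{t_0}(z)|<17r$ by \eqref{eq:compare}. The ball of radius $17r$
around $Z_{t_0}(z)$ therefore has $\sigma$-measure at least
\[
\int_J\nu(B(X_t,4r))\,\nu(B(Y_t,4r))\,dt
\ge cr^{2n}\int_J\max(a_r(X_t),a_r(Y_t))\,dt\ge c\lambda r^{2n},
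\]
where we used $\nu\ge dx$ on $B(0,R+4)$. So the Hardy--Littlewood maximal
function of $\sigma$ is at least $c\lambda$ at $Z_{t_0}(z)$. The set where this
happens has volume at most $Ch/\lambda$, which proves \eqref{eq:weak}.

\smallskip
\emph{Step 3: $\alpha$ and $\beta$ are rarely large together.} Let
$S=\Omega\cap\{\alpha(I)\beta(I)>\frac12\}$. We claim that
\begin{equation}\label{eq:both}
\P(S)\le Ch^2L^{12n+2}.
\end{equation}
For $z\in S$ let $t_1(z)$ be the first time at which $\alpha\beta=\frac12$ on
$[t_0,t_1]$. Put $a=\sum_{r\in D}a_r$ and
$S_{s,t}=\{z\in S:t_1(z)\ge\max(s,t)\}$. Then
\[
\tfrac12\P(S)\le\int_I\int_I\E\big[a(X_s)\,a(Y_t)\,\mathbf 1_{S_{s,t}}\big]\,ds\,dt .
\]
Take two points of $S_{s,t}$ with $X_s$ in the same cube $Q$ and $Y_t$ in the
same cube $Q'$. By \eqref{eq:compare}, their images under $Z_{t_0}$ are within
$2\rho(1+L^2)^3$ of each other. Thus
$\P(S_{s,t},\,X_s\in Q,\,Y_t\in Q')\le CL^{12n}|Q||Q'|$. By \eqref{eq:cubes} the
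expectation is at most $CL^{12n+2}$, and \eqref{eq:both} follows.

\smallskip
\emph{Step 4: conclusion.} Divide $[0,T]$ into $\lceil L^{12n+3}\rceil$
intervals of equal length $h$. By \eqref{eq:both}, with probability at least
$1-C/L$ the event $\Omega$ holds and $\alpha\beta\le\frac12$ on every interval.
In that case \eqref{eq:compare} gives, almost surely,
\[
e_\tau\le\rho\,e^{3\Xi},\qquad \Xi=\sum_I\log\big(1+\min(\gamma(I),L^2)\big).
\]
By \eqref{eq:weak}, each term of $\Xi$ has expectation
\[
\int_0^{L^2}\frac{\P(\gamma(I)>\lambda)}{1+\lambda}\,d\lambda
\le h+Ch\log(1/h)+Ch\log(1+L^2)\le Ch\log L .
\]
So $\E\,\Xi\le C\log L$, and Markov's inequality gives the first estimate. The
choice $A=L/(2\log L)$ gives the second, since $e_\tau\le2R$.

Any two dual flows from $z$ are within $2e_\tau(z)$ of each other, and
$e_\tau\to0$ in probability. So the flow is unique for almost every $z$, and at
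such $z$ compactness gives convergence of the whole family. Finally,
\eqref{eq:volume} follows from $Z_t\to\Phi_t$, by Fatou's lemma for open $S$ and
then by outer regularity.
\eproof

\begin{remark}
``Almost every'' cannot be replaced by ``every''. Take $n=2$, the $\ell^1$ norm
for $x$, the $\ell^\infty$ norm for $y$, and $x_0=y_0=(1,0)$. While $|y^2|<y^1$,
the coordinate $x^2$ stays $0$, and each increment of $y^2$ can be chosen freely
in $[-\tau|x^1|,\tau|x^1|]$. Different choices give different limits.
\end{remark}

\subsection{The logarithmic lower bound}

We now take $n=3$, $\|\cdot\|_{\mathcal X}$ Euclidean and
$\|\cdot\|_{\mathcal Y}=\|\cdot\|_1$. Then $F=\frac12\|x\|_\infty^2$,
$G=\frac12|y|^2$, and the scheme is \eqref{eq:example}.

\begin{theorem}\label{thm:lower}
For this game and every $T>0$ there is $c>0$ such that, for all small $\tau$,
\[
\P\Big(e_\tau\ge\frac cL\Big)\ge\frac c{L^6},\qquad\quad\E\,e_\tau\ge\frac{c}{L^7}.
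\]
Moreover, there is an open set $\mathcal N\subset B$ such that, for every
$T\le1/10$ and all small $\tau$,
\[
\frac c{L^7}\le\int_{\mathcal N}e_\tau(z)\,dz\le\frac C{L^7}.
\]
\end{theorem}

To describe the relevant initial points, put $v=-y$ and
\[
M=\max_ix^i,\qquad W=M\sum_i(M-x^i)+\frac12\sum_{i<j}(v^i-v^j)^2 ,
\]
\[
\tube_r=\{0.9<M<1,\ \ \|v\|_\infty<1/2,\ \ 2r^2<W<3r^2\}.
\]
For $r$ below a small constant $r_0$, the set $\tube_r$ lies in $B$ and has
volume between $cr^6$ and $Cr^6$. Let $\P_r$ be the uniform law on $\tube_r$,
and let $\mathcal N=\bigcup_{r<r_0}\tube_r$. The following lemma, proved in the
appendix, expresses the chaos of the limit dynamics.

\begin{lemma}\label{lem:chaos}
There are constants $T_1,\eta,c_1>0$ with the following property. For
$T\le T_1$ and all sufficiently small $r$, there is $\tube'_r\subset\tube_r$
with $\P_r(\tube'_r)\ge3/4$ such that every Borel set $S\subset\tube'_r$
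satisfying
\[
|\Phi_t(z)-\Phi_t(\tilde z)|\le\eta r/5\qquad(z,\tilde z\in S,\ \ 0\le t\le T)
\]
has $\P_r(S)\le e^{-c_1T/r}$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:lower} }
The upper bound is proved in Appendix~\ref{sec:sharp}. For the lower bounds we
may assume $T\le T_1$, because the error increases with $T$.

Let $\Sigma$ be the union of the planes $x^i=\pm x^j$, $i\ne j$. When
$x_k\notin\Sigma$, a step of \eqref{eq:example} applies one of three matrices of
the form $\mathrm{Id}+O(\tau)$. Products of at most $T/\tau+1$ such matrices
have norm at most a constant $C_1$. Let $B'$ be the set of $z\in B$ with
$\operatorname{dist}(x_k,\Sigma)>C_1\tau^2$ for all $k\le T/\tau$. By volume
preservation, $|B\setminus B'|\le C\tau$. If $z\in B'$ and
$|\tilde z-z|\le\tau^2$, then by induction the two discrete solutions use the
same matrices, and they stay within $C_1\tau^2$ of each other.

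Choose $r=c_1T/(13L)$ and cover $B$ by $C\tau^{-12}$ cells of diameter $\tau^2$.
Consider the points of $\tube'_r\cap B'$ at which $e_\tau\le\eta r/20$. The flows
of two such points in one cell stay within $\eta r/10+C_1\tau^2\le\eta r/5$ of
each other. By Lemma~\ref{lem:chaos}, each cell contributes at most
$e^{-c_1T/r}=\tau^{13}$ to their $\P_r$-measure. Consequently
\[
\P_r(e_\tau>\eta r/20)\ge\tfrac34-C\tau-C\tau r^{-6}\ge\tfrac12
\]
for small $\tau$. Since $\tube_r\subset\mathcal N$ has volume at least
$cL^{-6}$, all three lower bounds follow.
\eproof

\section{Applications}

\emph{Choice of the learning rate.} Suppose that training must stay within
$\varepsilon$ of the dual flow with probability $1-\varepsilon$, where
$\varepsilon$ is small. By Theorem~\ref{thm:upper}, any
$\tau\le\exp(-C\varepsilon^{-1}\log(1/\varepsilon))$ is sufficient. By
Theorem~\ref{thm:lower}, in the game \eqref{eq:example} a small $\tau$ can only
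be sufficient if $\tau\le\exp(-c\varepsilon^{-1/6})$.

\smallskip
\emph{The Wasserstein and Lipschitz distances.} The W-GAN model
of~\cite{turinici} measures generator steps in the $1$-Wasserstein distance and
discriminator steps in the Lipschitz distance. For Dirac masses and linear
functions, these are a ground norm and its dual, so that $G=F^*$. The lower
bounds persist under this constraint. For $x=(\hat x,a,b)\in\R^3\times\R\times\R$
put
\[
\|x\|^2=\max\big(\|\hat x\|_\infty^2+a^2+\tfrac12b^2,\ \ |\hat x|^2+\tfrac12a^2+b^2\big).
\]
The first expression is the larger one near $\mathbf e_4$, and the second near
$\mathbf e_5$. Hence $G(\hat y,a,b)=\frac12(|\hat y|^2+2a^2+b^2)$ near
$\mathbf e_5$. For a short time and initial points near
$(\mathbf e_4,\mathbf e_5)$, the variables $(\hat x,\hat y)$ therefore follow
\eqref{eq:example} and its flow. By homogeneity,
$\P(e_\tau\ge c/L)\ge c/L^6$ also for this ground norm on $\R^5$.

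\smallskip
\emph{Finite data spaces.} Consider the W-GAN model on a finite metric space,
with a target of full support and discriminators taken modulo constants. For
initial points close enough to the equilibrium, the generator remains strictly
positive up to time $T$, so training is an instance of \eqref{eq:scheme}.
By Theorem~\ref{thm:upper}, it converges to a single dual flow from almost every
such point, without extraction of a subsequence.

\section{Discussion and conclusion}

For the loss $\langle x,y\rangle$ in finite dimension, the compactness theorem
of~\cite{turinici} can be improved to almost sure convergence with a logarithmic
mean rate, and it cannot be improved to a polynomial one. The obstruction does
not come from ties or from nonuniqueness, which have probability zero. It comes
from rare initial points: at any fixed confidence level,
Theorem~\ref{thm:upper} bounds the error by $\tau$ times a power of $L$.

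We have not determined the best exponent of $L$ valid for all norms. For
$n\ge3$ it lies between $1$ and $7$, as one sees by adding Euclidean coordinates
to \eqref{eq:example}. Our results also leave aside minibatch noise, active
constraints and nonlinear parametrizations.

\appendix
\section{Appendix}

Here we study the game of Theorem~\ref{thm:lower}, with $T\le1/10$ and $r$
small. In Sections~\ref{sec:flights} and~\ref{sec:expansion} the constants $c,C$
are absolute.

\subsection{Changes of the lead}\label{sec:flights}

Suppose that all $x^i$ are positive and that one of them, the \emph{leader}, is
strictly the largest. Then $\dot x=v$, the leader has acceleration $-M$, and the
other two coordinates have none. If $P$ is the velocity of the leader, direct
differentiation gives
\begin{equation}\label{eq:W}
\dot W=P\sum_i(M-x^i).
\end{equation}
By \eqref{eq:volume}, ties almost surely occupy a null set of times. In the
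region
\begin{equation}\label{eq:region}
1/2\le M\le2,\qquad\|v\|_\infty\le1,\qquad r^2\le W\le4r^2
\end{equation}
all $x^i$ are positive, $|\dot M|\le1$, $|\dot v^i|\le2$ and $|\dot W|\le2W$.
So almost every flow from $\tube_r$ stays in this region, with a margin, up to
time $1/10$.

From now on we measure time and differences of velocities in units of $r$, and
differences of positions and $W$ in units of $r^2$. The horizon becomes
$\Theta=T/r$. We describe the state by $x^1$, $v^1$ and the four rescaled
differences $x^1-x^j$, $v^1-v^j$. In these coordinates trajectories are
$C$-Lipschitz and stay in a fixed bounded set. By \eqref{eq:volume}, under
$\P_r$ the state at any time has density at most $C$.

Let $\Gamma$ be a measurable subset of a hyperplane $\{x^i=x^j\}$, of
five-dimensional measure $|\Gamma|_5$. Then
\begin{equation}\label{eq:visits}
\E_r\,\#\{t\le\Theta:z_t\in\Gamma\}\le C\Theta|\Gamma|_5 .
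\end{equation}
Indeed, a trajectory with $m$ visits spends time at least $cm\delta$ in the
$\delta$-neighborhood of $\Gamma$ once $\delta$ is small. Fatou's lemma gives
\eqref{eq:visits} for compact $\Gamma$. Open sets follow by exhaustion, and
general sets by outer regularity.

Call a trajectory \emph{regular} if it stays in \eqref{eq:region} and every tie
for the lead involves exactly two coordinates, with different velocities. Such
ties are isolated, and the lead changes at each of them. A regular trajectory is
thus the only dual flow with its initial point. By \eqref{eq:visits}, almost
every trajectory from $\tube_r$ is regular.

The changes of the lead cut a regular trajectory into \emph{flights}. The word
formed by the successive leaders is its \emph{itinerary}. A flight between two
changes has \emph{type 0} if the lead returns to the previous leader, and
\emph{type 1} if it passes to the third coordinate.

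In flight $k$, count time from the start of the flight. Let $b(t)$ be the lead
over the previous leader, and $d(t)$ the lead over the third coordinate. Put
\[
w_k=b'(0)>0,\qquad u_k=b'-d',\qquad s_k=(W_k,M_k,P_k),
\]
where $u_k$ is constant during the flight and $s_k$ is taken at $t=0$. We have
\[
b(0)=0,\qquad 2M_kd(0)=2W_k-w_k^2-u_k^2-(w_k-u_k)^2 .
\]
So, once the labels are fixed, $(w_k,u_k,s_k)$ are bounded coordinates on the
hyperplane of the tie, with Jacobian between $c$ and $C$. During the flight,
\[
b''=d''=-M(t),\qquad M(t)=M_k\cos rt+P_k\sin rt,\qquad P(t)=M'(t)/r .
\]
We extend these functions by the same formulas to $[0,t_*]$, where $t_*$ is a
large constant. For small $r$ we have $1/3\le M(t)\le3$ there. Thus $b$ and $d$
are concave, and each has exactly one zero in $(0,t_*)$. The zero of $b$ lies in
$[2w_k/3,6w_k]$. The flight ends at the earlier of the two zeros, which we call
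$\theta_k$.

The derivatives of $Mb+\frac12b'^2$ and $Md+\frac12d'^2$ are $rPb$ and $rPd$.
The leads in the next flight are $(-b,d-b)$ for type 0 and $(-d,b-d)$ for
type 1. With integrals over $[0,t_*]$, we obtain
\begin{align}
\text{type 0:}\quad&u_{k+1}=w_{k+1}+u_k,&
w_{k+1}^2&=w_k^2+2r\textstyle\int Pb^+,\label{eq:t0}\\
\text{type 1:}\quad&u_{k+1}=w_{k+1}-u_k,&
w_{k+1}^2&=2W_k-w_k^2-u_k^2+2r\textstyle\int Pd^+.\label{eq:t1}
\end{align}
The integral $\int_0^{\theta_k}M$ equals $w_k+w_{k+1}$ for type 0 and
$w_k+w_{k+1}-u_k$ for type 1. Finally,
\begin{equation}\label{eq:slow}
s_{k+1}-s_k=r\Big(\int_0^{\theta_k}P(b+d),\ \int_0^{\theta_k}P,\
w_{k+1}-\int_0^{\theta_k}M\Big).
\end{equation}

\begin{lemma}\label{lem:runs}
For small $r$, regular trajectories have the following properties.
\begin{enumerate}
\item[(i)] If the flights $j+1,\dots,l-1$ have type 0, then
$\sum_{k=j+1}^lw_k\le C$, and any two terms of this sum are within a factor $2$.
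\item[(ii)] If flight $j$ has type 1, then $u_j>0$ and
$u_j+\min(w_j,w_{j+1})\ge1/2$. If $l$ is the next flight of type 1, then
$u_j+u_l\ge1/4$.
\item[(iii)] A time interval of length $\Theta$ contains between $c\Theta-C$ and
$C\Theta+C$ flights of type 1.
\end{enumerate}
\end{lemma}

\bproof
(i) By \eqref{eq:t0}, the sum equals $w_{j+1}+u_l-u_{j+1}\le C$. Also
$\int b^+\le Cw_k^3$, so $|w_{k+1}/w_k-1|\le Crw_k$ in each flight of type 0.

(ii) The difference $b-d$ passes from negative to positive, so $u_j>0$. The two
quantities differentiated above vary by $O(r)$. Hence
$w_{j+1}^2\ge(w_j-u_j)^2-Cr$ and $w_j^2\ge(w_{j+1}-u_j)^2-Cr$, so that
$|w_j-w_{j+1}|\le u_j+C\sqrt r$. By \eqref{eq:t1},
\[
2-Cr\le w_j^2+w_{j+1}^2+u_j^2\le2\big(u_j+\min(w_j,w_{j+1})+C\sqrt r\big)^2,
\]
which gives the first inequality. Next,
$u_j+u_l=\sum_{k=j+1}^lw_k\ge w_{j+1}$, so $2u_j+u_l\ge1/2$.

(iii) Flight $k$ lasts at most $6w_k$, and the initial flight lasts at most $C$.
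So (i) gives the lower bound. In a flight of type 1 the two followers cross at
relative speed $u_j$. By (ii) this speed is at least $1/8$ in one of any two
successive such flights. Since accelerations are bounded, a pair that crosses at
such a speed cannot cross again within time $c$.
\eproof

We now compare two regular trajectories with the same itinerary. We mark the
second by a tilde and write $\delta$ for differences. Let $\sigma_k=\pm1$ change
sign after each flight of type 1, and only then. Put
\begin{gather*}
U_k=\sigma_k\delta u_k,\qquad V_k=\sigma_k\delta w_k,\qquad S_k=|\delta s_k|,\\
m_k=w_k+\tilde w_k,\qquad q_k=u_k+\tilde u_k,\qquad E_k=m_kV_k .
\end{gather*}
On $[0,t_*]$ we have
\[
|\delta M|+|\delta P|\le CS_k,\quad
|\delta b|\le t|V_k|+Ct^2S_k,\quad|\delta d|\le C(|U_k|+|V_k|+S_k).
\]
The functions $b^+$ and $\tilde b^+$ are at most $Cm_k^2$ and vanish after time
$6m_k$. Let $\chi_k=m_k$ for type 0 and $\chi_k=1$ for type 1. The formula for
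$\int_0^{\theta_k}M$ gives
\begin{equation}\label{eq:theta}
|\delta\theta_k|\le C\big(|V_k|+|V_{k+1}|+\chi_k(|U_k|+S_k)\big).
\end{equation}
Subtracting the two copies of \eqref{eq:t0}--\eqref{eq:slow} now yields
\begin{align}
U_{k+1}&=U_k+V_{k+1},\label{eq:dU}\\
|E_{k+1}-E_k|&\le Cr\,m_k\big(|E_k|+m_k^2S_k\big)&&\text{(type 0)},\label{eq:d0}\\
|E_{k+1}-E_k-q_kU_k|&\le C\big(S_k+r|U_k|+r|V_k|\big)&&\text{(type 1)},\label{eq:d1}
\end{align}
and
\begin{equation}\label{eq:dS}
S_{k+1}\le S_k+Cr\big(|V_k|+|V_{k+1}|+\chi_k(|U_k|+S_k)\big).
\end{equation}

\subsection{Expansion and proof of Lemma~\ref{lem:chaos}}\label{sec:expansion}

\begin{lemma}\label{lem:itinerary}
There is $\varepsilon>0$ such that, for large $\Theta$, every itinerary of
length at most $\varepsilon/r$ has $\P_r$-probability at most
$C\Theta e^{-c\Theta}$.
\end{lemma}

\bproof
Give the number $1$ to the first flight of type 1, and set $\sigma_1=1$. Take
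two regular trajectories with this itinerary such that $U_1=V_1>0$ and $S_1=0$.
We will show that $U_1\le Ce^{-c\Theta}$.

Suppose that $V_i\ge0$ for $i\le k$. Then $U_1\le\dots\le U_k$ and $V_i\le U_i$
by \eqref{eq:dU}. Since $kr\le\varepsilon$, \eqref{eq:dS} and Gronwall's lemma
give $S_k\le C\varepsilon U_k$. If flight $k$ has type 1, \eqref{eq:d1} then
gives
\begin{equation}\label{eq:gain}
E_{k+1}\ge E_k+(q_k-C\varepsilon)U_k .
\end{equation}
We will fix a small $\kappa>0$, and then a small $\varepsilon$, so that every
flight $j\ge1$ of type 1 satisfies
\begin{equation}\label{eq:cone}
V_i\ge0\ \text{ for }i\le j,\qquad E_{j+1}\ge\kappa U_j .
\end{equation}
For $j=1$ this follows from \eqref{eq:gain}, because $E_1=m_1U_1$ and
$m_1+q_1\ge1$ by Lemma~\ref{lem:runs}(ii).

Assume \eqref{eq:cone} for $j$, and let $l$ be the next flight of type 1. We
first show that
\begin{equation}\label{eq:run}
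E_{j+1}/2\le E_k\le2E_{j+1}\qquad(j<k\le l).
\end{equation}
Suppose that this holds up to some $k<l$. By Lemma~\ref{lem:runs}(i), for
$j<i\le k$,
\[
m_i^2U_i=m_i^2U_j+m_i^2\sum_{p=j+1}^i\frac{E_p}{m_p}
\le CU_j+CE_{j+1}\sum_{p=j+1}^im_p\le\frac C\kappa E_{j+1}.
\]
Summing \eqref{eq:d0} gives $|E_{k+1}-E_{j+1}|\le CrE_{j+1}/\kappa$. Since
$r\le\varepsilon$, this proves \eqref{eq:run} for small $\varepsilon$. In
particular $V_i\ge0$ for $i\le l$, and
\begin{equation}\label{eq:growth}
U_l\ge U_j+E_{j+1}/m_{j+1}\ge(1+c\kappa)U_j .
\end{equation}

It remains to bound $E_{l+1}$ from below. If $q_l\ge1/4$, then
$E_{l+1}\ge U_l/5$ by \eqref{eq:gain}. Otherwise Lemma~\ref{lem:runs}(ii) gives
$q_j\ge1/4$ and $m_l\ge3/4$. The first inequality gives $E_{j+1}\ge U_j/5$. The
second, with Lemma~\ref{lem:runs}(i), gives $\sum_{k=j+1}^l1/m_k\le C$. Hence
$U_l\le U_j+CE_{j+1}\le C'E_l$, where $C'$ depends on neither $\kappa$ nor
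$\varepsilon$. By \eqref{eq:gain}, $E_{l+1}\ge(1/C'-C\varepsilon)U_l$. The choice
$\kappa=\min(1/5,1/(2C'))$ completes the induction.

The $U_k$ are bounded, so \eqref{eq:growth} and Lemma~\ref{lem:runs}(iii) give
$U_1\le Ce^{-c\Theta}$. Let $\Gamma$ be the set of values of $(w_1,u_1,s_1)$ for
the regular trajectories from $\tube_r$ with this itinerary. It is measurable,
as a Borel image of a Borel set. It is bounded, and it meets every line of
direction $(1,1,0)$ in a set of diameter at most $Ce^{-c\Theta}$. So
$|\Gamma|_5\le Ce^{-c\Theta}$, and \eqref{eq:visits} concludes the proof.
\eproof

\noindent{\bf Proof of Lemma~\ref{lem:chaos} }
Call a flight \emph{short} if it lasts less than $\eta$. A short flight between
two changes starts with $w_k\le C\eta$ or $d(0)\le C\eta$. By \eqref{eq:visits},
the expected number of such flights is at most $C\eta\Theta$, and the expected
number of changes is at most $C\Theta$.

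Let $N=\lceil C_2\Theta\rceil$. Let $\tube'_r$ consist of the initial points of
regular trajectories with at most $N$ flights, of which at most $\eta N$ are
short. If $C_2$ is a large absolute constant, Markov's inequality gives
$\P_r(\tube'_r)\ge3/4$ for each fixed $\eta$ and all large $\Theta$. Take
$T_1=\min(1/10,\varepsilon/(2C_2))$, so that $N\le\varepsilon/r$.

Let $z,\tilde z\in S$ have itineraries $\omega,\tilde\omega$. Consider a flight
of $z$ that is not short, with leader $i$. During it the unscaled velocity $v^i$
drops by at least $\eta r/2>2\eta r/5$. So $\tilde v^i$ is not constant on this
interval, and $i$ leads for $\tilde z$ at some time in its interior.

Delete from $\omega$ the letters of the short flights, and then merge equal
neighboring letters. This removes at most $2\eta N$ letters and, by the previous
paragraph, leaves a subsequence of $\tilde\omega$. By symmetry the lengths of
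$\omega$ and $\tilde\omega$ differ by at most $2\eta N$. Thus $\tilde\omega$
arises from $\omega$ by at most $2\eta N$ deletions and $4\eta N$ insertions.
The number of itineraries that occur in $S$ is therefore at most
\[
3^{4\eta N}\Big(\sum_{i\le4\eta N}\binom Ni\Big)^2\le e^{C\eta\log(1/\eta)\Theta}.
\]
Multiply by the bound of Lemma~\ref{lem:itinerary} and fix $\eta$ small. This
gives $\P_r(S)\le e^{-c_1\Theta}$ for large $\Theta$.
\eproof

\subsection{The matching upper bound}\label{sec:sharp}

We prove that $\int_{\mathcal N}e_\tau\le CL^{-7}$. Constants may now depend on
$T$. Steps~1 and~3 use the original units, and Step~2 the rescaled ones.

\smallskip
\emph{Step 1: reduction.} Consider the residual
$\xi_t=\dot z^\tau_t-(-y^\tau_t,\nabla F(x^\tau_t))$. Almost surely no $x_k$
lies in $\Sigma$, so $\xi_t$ is defined for almost every $t$. It is bounded, and
it is $O(\tau)$ during a step in which $x^\tau_t$ avoids $\Sigma$. A given step
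meets $\Sigma$ with probability $O(\tau)$. So $\E\int_0^T|\xi|\le C\tau$, and
after discarding a set of volume $C\tau^{1/4}$ we may assume
$\int_0^T|\xi|\le\tau^{3/4}$.

Let $W_0$ be the initial value of $W$. The argument following \eqref{eq:W}, with
an extra term $C|\xi|$, shows that $W\le C(W_0+\tau^{3/4})$ along both curves.
This controls the differences between coordinates. The averages $\bar x,\bar y$
of the coordinates solve $\bar x'=-\bar y$, $\bar y'=\bar x/3$, up to errors
$O(W+|\xi|)$. Hence
\begin{equation}\label{eq:apriori}
e_\tau\le C\big(\sqrt{W_0}+\tau^{3/8}\big).
\end{equation}
The points with $W_0\le3L^{-2}$ have volume at most $CL^{-6}$, so they
contribute at most $CL^{-7}$. For $r\ge1/L$ we show below that the remaining
points satisfy
\begin{equation}\label{eq:tail}
\P_r(e_\tau>\sqrt\tau)\le Ce^{-crL}+CL^{-7}.
\end{equation}
By \eqref{eq:apriori}, $\tube_r$ then contributes at most
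$Cr^7(e^{-crL}+L^{-7})+Cr^6\sqrt\tau$. Summing over a geometric sequence of
values of $r$ gives the result.

\smallskip
\emph{Step 2: a Lipschitz bound for the flow.} Put $\zeta=L^{-8}$. Let
$\mathcal B$ be the union of the subspaces $\{x^1=x^2=x^3\}$ and
$\{x^i=x^j,\ v^i=v^j\}$, which have codimension $2$. A trajectory that comes
within $\zeta$ of $\mathcal B$ spends time $c\zeta$ in a set of volume
$C\zeta^2$. This has probability at most $C\Theta\zeta\le CL^{-7}$. We consider
a trajectory $z_t$ for which it does not happen. By the density bound,
\[
H=\zeta^{-2}\sum_{i<j}\int_0^\Theta
\mathbf 1_{\{|x^i-x^j|\le\zeta^2\}}\,|v^i-v^j|^{-1/2}\,dt
\quad\text{satisfies}\quad\E_rH\le C\Theta .
\]

Call a dual flow on a subinterval of $[0,\Theta]$ a \emph{neighbor} if it stays
within $\zeta^3$ of $z_t$. A neighbor is regular. At its changes of the lead
$w_k\ge c\zeta$ and $d(0)\ge c\zeta$, so these changes are at least $c\zeta$
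apart. Each of them is surrounded by a time window of length $c\zeta^2$ on which
$z_t$ satisfies $|x^i-x^j|\le\zeta^2$ and $|v^i-v^j|\le2w_k$, for the pair
concerned. Therefore $\sum_kw_k^{-1/2}\le CH$ for every neighbor.

By the implicit function theorem, the flow map along a neighbor is continuous
and piecewise smooth. To bound its derivative, apply
\eqref{eq:theta}--\eqref{eq:dS} to infinitesimal variations, with $m_k=2w_k$.
Put $A_k=|E_k|/m_k^2+|U_k|+S_k$. Using $m_{k+1}=m_k(1+O(rm_k))$ for type 0, we
get
\[
A_{k+1}\le(1+Cm_k)A_k\quad\text{(type 0)},\qquad
A_{k+1}\le Cw_{k+1}^{-2}A_k\quad\text{(type 1)}.
\]
By Lemma~\ref{lem:runs}, each block of consecutive flights of type 0 contributes
a bounded factor, and there are at most $C\Theta$ flights of type 1. The
inequality of arithmetic and geometric means, applied to the numbers
$w_{k+1}^{-1/2}$, bounds the total factor by $(C+CH/\Theta)^{C\Theta}$.

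Three other operations enter the derivative: reaching the first change of the
lead, summing the at most $C\Theta/\zeta$ variations \eqref{eq:theta} of the
durations, and undoing the rescaling. Each costs at most a factor $L^C$. The
derivative is thus at most $L^C(C+CH/\Theta)^{C\Theta}$. By Markov's inequality,
this is at most $\tau^{-1/8}$ outside an event of probability
$Ce^{-cL/\Theta}\le Ce^{-crL}$. We discard that event.

\smallskip
\emph{Step 3: comparison.} We claim that, for $s\le t\le T$, the map
$\Phi_{t-s}$ is well defined and $\tau^{-1/8}$-Lipschitz on the ball of radius
$\sqrt\tau$ around $z_s$. Increase the radius from $0$ to $\sqrt\tau$. As long
as all flows from the ball are neighbors, Step~2 gives the Lipschitz bound, so
they stay within $\tau^{3/8}\ll r^2\zeta^3$ of $z_t$. Regular trajectories are
unique, so by compactness all flows from a slightly larger ball are again
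neighbors. This proves the claim.

Suppose now that $|z^\tau_s-z_s|<\sqrt\tau$ for all $s<t$. The curve
$s\mapsto\Phi_{t-s}(z^\tau_s)$ joins $z_t$ to $z^\tau_t$. It is Lipschitz, with
speed at most $\tau^{-1/8}|\xi_s|$, because
$z^\tau_{s+h}-\Phi_h(z^\tau_s)=h\xi_s+o(h)$ for almost every $s$. Hence
$|z^\tau_t-z_t|\le\tau^{5/8}$. By continuity the error never reaches
$\sqrt\tau$. This proves \eqref{eq:tail} and completes the proof of
Theorem~\ref{thm:lower}.
\eproof

\end{document}
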